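# A short proof that power mean reversiblizations are α-divergence projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be a Markov generator on a finite state space and let $\pi$ be a target distribution. Choi and Wolfer proved that the two $\alpha$-divergence projections of $L$ onto the $\pi$-reversible generators are power means of $L$ and its $\pi$-dual, and that they obey a Pythagorean identity, a bisection property and a parallelogram law. We derive all of these statements from a one-line scalar identity and one substitution. The argument covers every $\alpha\neq0,1$ and treats vanishing transition rates without separate cases. It also gives the $\alpha$-divergence centroids of several generators.

## 1. Introduction

Which $\pi$-reversible Markov generator lies closest to a given generator $L$? The answer depends on how closeness is measured. Billera and Diaconis (2001) identified the Metropolis-Hastings chain as an $L^1$ projection. Diaconis and Miclo (2009) studied $f$-divergences in continuous time, working with one pair of states at a time. Wolfer and Watanabe (2021) obtained Pythagorean identities for the Kullback-Leibler divergence in discrete time. The main projection theorem of Choi and Wolfer (2023, Theorem 3.3) answers the question for the $\alpha$-divergences. This is the theorem that we reprove.

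Two routes to it are available. Choi and Wolfer expand the divergence, cancel one sum by reindexing, and identify the remainder as a divergence by a second expansion and a second cancellation. They prove the bisection property separately. The other route, which they mention in a remark, uses the fact that an $\alpha$-divergence becomes a Bregman divergence after a change of coordinates (Amari, 2009; Nielsen and Nock, 2009). For positive rates, one can then apply the Bregman three-point identity or the bias-variance decomposition (Banerjee et al., 2005). Choi and Wang (2026, Theorem 3.1) use the three-point identity for a related projection of Markov chains, and check vanishing entries case by case.

The ideas behind our proof also have precedents. Power means minimize averaged divergences in Sibson (1969) and Amari (2007), and collecting $\alpha$-th powers into a single term is the mechanism of Sibson's identity. Comparing Bregman objectives up to an additive constant is standard; see for instance Nielsen (2025, proof of Theorem 1). What we add is an arrangement of these ideas that leaves less to check:

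1. **One identity for the whole theorem.** As functions of a reversible generator $M$, the divergences $D_\alpha(L\|M)$ and $D_\alpha(P_\alpha\|M)$ differ by a finite constant, where $P_\alpha$ is the power mean. Substituting $M=P_\alpha$ identifies the constant. No second computation, bisection lemma or Bregman representation is needed.

2. **Arbitrary supports.** We never divide by a rate or subtract an infinite quantity, so the same line covers zero rates. This requires the usual boundary convention for $f$-divergences. Under the convention printed in Choi and Wolfer (2023), the theorem fails when rates may vanish (Remark 2.1).

Section 2 fixes notation. Section 3.1 states and proves the theorem, and Section 3.2 applies the argument to centroids. The proofs rely on no cited result.

## 2. Preliminaries

Let $\pi$ be a positive distribution on a finite set $\mathcal X$. Write $\mathcal L$ for the set of Markov generators on $\mathcal X$. Since its rows sum to zero, a generator is determined by its off-diagonal entries, and we specify only these. We call $\pi(x)L(x,y)$ the *flow* of $L$ from $x$ to $y$. The set $\mathcal L(\pi)$ of $\pi$-reversible generators consists of those whose two flows agree on every pair of states.

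We compute in $[0,\infty]$ with the usual rules: $0\cdot\infty=0$, and $0^r=\infty$, $\infty^r=0$ for $r<0$. Under these rules multiplication distributes over addition.

For $x\ne y$ and $r\neq0$, the $\pi$-dual and the power mean reversiblization of $L\in\mathcal L$ are
$$
L_\pi(x,y):=\frac{\pi(y)}{\pi(x)}L(y,x),\qquad
P_r(x,y):=\left(\frac{L(x,y)^r+L_\pi(x,y)^r}{2}\right)^{1/r}\in[0,\infty).
$$
If $\pi L=0$, the $\ell^2(\pi)$-adjoint $L^*$ has zero row sums and hence equals $L_\pi$.

Let $\alpha\in\mathbb R\setminus\{0,1\}$ and $\alpha^*:=1-\alpha$. The $\alpha$-divergence is the $f$-divergence of
$$
f_\alpha(t):=\frac{t^\alpha-\alpha t-(1-\alpha)}{\alpha(\alpha-1)}.
$$
Multiplying out $vf_\alpha(u/v)$, we write it as
$$
D_\alpha(L\|M):=\sum_{x\neq y}d_\alpha\big(\pi(x)L(x,y),\,\pi(x)M(x,y)\big),
\qquad
d_\alpha(u,v):=\frac{u}{\alpha^*}+\frac{v}{\alpha}-\frac{u^\alpha v^{\alpha^*}}{\alpha\alpha^*}.
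\tag{2.1}
$$
We use this formula for all $u,v\in[0,\infty)$. The product $u^\alpha v^{\alpha^*}$ can be infinite only when $\alpha\alpha^*<0$, and then $d_\alpha(u,v)=+\infty$. At $v=0$, the formula reproduces the usual convention
$$
0f(0/0)=0,\qquad 0f(u/0)=u\lim_{t\to\infty}f(t)/t\quad(u>0).
$$

We need two basic properties:
$$
D_\alpha(M\|L)=D_{\alpha^*}(L\|M), \tag{2.2}
$$
$$
D_\alpha(L\|M)\ge0,\ \text{ with equality if and only if } L=M. \tag{2.3}
$$
The first is visible in (2.1). For the second, note that $d_\alpha(u,u)=0$. For distinct $u,v>0$ we have $d_\alpha(u,v)>0$, because $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(t)=t^{\alpha-2}>0$. For $u>0$, the value $d_\alpha(0,u)$ is $u/\alpha$ if $\alpha>0$ and $\infty$ if $\alpha<0$. It is therefore positive, and so is $d_\alpha(u,0)=d_{\alpha^*}(0,u)$.

**Remark 2.1** (On the convention at zero). Choi and Wolfer (2023) set $0f(u/0)=0$ also for $u>0$. Read literally, this makes the theorem false for every $\alpha$. Take $\pi$ uniform on $\{1,2,3\}$, let $L(1,2)=2$, and let all other rates of $L$ equal $1$. Obtain $M$ from $L$ by setting both rates between $1$ and $2$ to zero. Then $M$ is reversible and irreducible, yet that convention gives
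$$
D_\alpha(L\|M)=0<D_\alpha(L\|P_\alpha).
$$
The duality (2.2), which they state and use, forces $0f_\alpha(u/0)=uf_{\alpha^*}(0)$, and this is the value in (2.1). The two conventions differ only on terms $d_\alpha(u,0)$ with $u>0$. In particular, they agree whenever the two generators being compared have the same zero rates.

## 3. Power mean reversiblizations as geometric projections

### 3.1. α-divergence

The following is Theorem 3.3 of Choi and Wolfer (2023). Its proof is in Section 3.1.1.

**Theorem 3.1** (Projections under the $\alpha$-divergence). *Let $\alpha\in\mathbb R\setminus\{0,1\}$ and $L\in\mathcal L$. All identities below hold in $[0,\infty]$.*

1. *($P_{\alpha^*}$ as a projection) The unique minimizer of $M\mapsto D_\alpha(M\|L)=D_{\alpha^*}(L\|M)$ over $\mathcal L(\pi)$ is $P_{\alpha^*}$.*

2. *($P_\alpha$ as a projection) The unique minimizer of $M\mapsto D_\alpha(L\|M)=D_{\alpha^*}(M\|L)$ over $\mathcal L(\pi)$ is $P_\alpha$.*

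3. *(Pythagorean identity) Every $M\in\mathcal L(\pi)$ satisfies*
$$
\begin{aligned}
D_\alpha(L\|M)&=D_\alpha(L\|P_\alpha)+D_\alpha(P_\alpha\|M),\\
D_\alpha(M\|L)&=D_\alpha(M\|P_{\alpha^*})+D_\alpha(P_{\alpha^*}\|L).
\end{aligned}
$$

4. *(Bisection property)*
$$
D_\alpha(L\|P_\alpha)=D_\alpha(L_\pi\|P_\alpha),\qquad
D_\alpha(P_{\alpha^*}\|L)=D_\alpha(P_{\alpha^*}\|L_\pi).
$$

5. *(Parallelogram law) Every $M\in\mathcal L(\pi)$ satisfies*
$$
\begin{aligned}
D_\alpha(L\|M)+D_\alpha(L_\pi\|M)&=2D_\alpha(L\|P_\alpha)+2D_\alpha(P_\alpha\|M),\\
D_\alpha(M\|L)+D_\alpha(M\|L_\pi)&=2D_\alpha(M\|P_{\alpha^*})+2D_\alpha(P_{\alpha^*}\|L).
\end{aligned}
$$

*If $\pi L=0$, then $L_\pi$ may be replaced by $L^*$ throughout.*

**Remark 3.1** (Special cases). Up to constant factors, $\alpha=2$ gives the $\chi^2$-divergence and $\alpha=1/2$ gives the squared Hellinger distance. In the first case the projections are $P_2$ and the Barker generator $P_{-1}$. In the second case both equal $P_{1/2}$.

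#### 3.1.1. Proof of Theorem 3.1

Let $M\in\mathcal L(\pi)$. On a pair of distinct states, denote the two flows of $L$ by $(a,b)$ and those of $M$ by $(m,m)$. Then $L_\pi$ has flows $(b,a)$, and $P_\alpha$ has flows $(p,p)$, where $a^\alpha+b^\alpha=2p^\alpha$. In particular, $P_\alpha\in\mathcal L(\pi)$. By (2.1),
$$
d_\alpha(a,m)+d_\alpha(b,m)
=\frac{a+b}{\alpha^*}+\frac{2m}{\alpha}-\frac{2p^\alpha m^{\alpha^*}}{\alpha\alpha^*}
=\frac{a+b-2p}{\alpha^*}+2d_\alpha(p,m).
\tag{3.1}
$$
This holds for all $a,b,m\ge0$: the first equality is the distributive law in $[0,\infty]$, and the second adds and subtracts the finite number $2p/\alpha^*$.

Summing (3.1) over unordered pairs of states gives
$$
D_\alpha(L\|M)=D_\alpha(L_\pi\|M)=C+D_\alpha(P_\alpha\|M),
\tag{3.2}
$$
where $C$ is finite and does not depend on $M$. Taking $M=P_\alpha$ shows that $C=D_\alpha(L\|P_\alpha)$.

Thus (3.2) gives the first identity in each of items 3, 4 and 5. Together with (2.3), it gives item 2. Replacing $\alpha$ by $\alpha^*$ and applying (2.2) gives item 1 and the three remaining identities. $\square$

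**Remark 3.2** (Comparison with the earlier arguments). The second computation of Choi and Wolfer (2023, Section 3.2.1) serves to establish
$$
D_\alpha(L\|P_\alpha)=\frac1{\alpha^*}\sum_{x\ne y}\pi(x)\big(L(x,y)-P_\alpha(x,y)\big).
$$
Here this formula is a by-product, since its right side is $C$. The Bregman three-point identity instead introduces the cross term
$$
\frac{(a^\alpha-p^\alpha)(p^{\alpha^*}-m^{\alpha^*})}{\alpha\alpha^*},
$$
which must cancel against the corresponding term for $b$. This leads to $\infty-\infty$ when $\alpha<0$ and $a=0$, and also when $\alpha>1$, $m=0$ and $a\neq b$. Identity (3.1) has no cross term, so these cases need no separate treatment.

### 3.2. Projection centroids of several Markov chains

The same argument recovers the $\alpha$-divergence centroids of Choi and Wolfer (2023, Theorem 3.10(1)–(3)) and their weighted version (Choi and Wolfer, 2025, Theorem 2.2(1)). It needs neither a prior existence theorem nor differentiation of the objective.

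**Theorem 3.2** (Centroids under the $\alpha$-divergence). *Let $\alpha\in\mathbb R\setminus\{0,1\}$, let $L_1,\dots,L_n\in\mathcal L$, and let $w_1,\dots,w_n>0$ sum to $1$. For $x\neq y$ and $r\ne0$, put*
$$
Q_r(x,y):=\left(\sum_{i=1}^n w_i\,\frac{L_i(x,y)^r+(L_i)_\pi(x,y)^r}{2}\right)^{1/r}.
$$
*Then every $M\in\mathcal L(\pi)$ satisfies*
$$
\begin{aligned}
\sum_i w_iD_\alpha(L_i\|M)&=\sum_i w_iD_\alpha(L_i\|Q_\alpha)+D_\alpha(Q_\alpha\|M),\\
\sum_i w_iD_\alpha(M\|L_i)&=D_\alpha(M\|Q_{\alpha^*})+\sum_i w_iD_\alpha(Q_{\alpha^*}\|L_i).
\end{aligned}
$$
*The unique minimizers of the two left sides over $\mathcal L(\pi)$ are $Q_\alpha$ and $Q_{\alpha^*}$ respectively.*

**Proof.** On a pair of states, let $L_i$ have flows $(a_i,b_i)$ and let $M$ have flows $(m,m)$. Both flows of $Q_\alpha$ equal $q$, where $\sum_iw_i(a_i^\alpha+b_i^\alpha)=2q^\alpha$. Hence $Q_\alpha\in\mathcal L(\pi)$. As in (3.1),
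$$
\sum_iw_i\big(d_\alpha(a_i,m)+d_\alpha(b_i,m)\big)
=\frac{\sum_iw_i(a_i+b_i)-2q}{\alpha^*}+2d_\alpha(q,m).
$$
Sum over pairs, and identify the finite constant by taking $M=Q_\alpha$. This proves the first identity, and (2.3) shows that $Q_\alpha$ is the unique minimizer. The statements about $Q_{\alpha^*}$ follow from (2.2). $\square$
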